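# QUADRATIC OPTIMIZATION OF FIXED POINTS WITHOUT AVERAGING: SHARP RATES FOR NONCOMMUTING NONEXPANSIVE MAPPINGS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

Rhoades removed a commutativity condition from the method of Yamada et al. for minimizing a quadratic functional over the common fixed points of nonexpansive maps. He did so by averaging each map with the identity. We determine what is lost if one omits the averaging and changes only the order in which the maps are applied. On normalized problems satisfying an exact penalty condition, the averaged scheme with suitable parameters has worst-case error comparable to $n^{-1/2}$. For maps with $C^q$ Hölder seminorm at most one, $1\le q\le3$, no choice of order and of step sizes in $[0,1]$ gives the unaveraged scheme a worst-case error below $n^{-(q-1)/(q+1)}/32$. Independent random choices of the maps attain this rate in root mean square. For $q>1$, almost every order, once it is fixed, has worst-case rate exactly $(\log n)^{-1/2}$, whereas an order built from expander graphs has a polynomial rate.

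---

In convex feasibility and signal recovery, a constraint is often available only through a nonexpansive map whose fixed points satisfy it. (See, e.g., [5, 18].) When there are several constraints, an algorithm must decide how to combine the maps. It can apply them one at a time, as they are given, or it can first average them with the identity. This paper measures the difference between these two choices.

Let $\mathcal H$ be a real Hilbert space and $T_1,\dots,T_N$, $N\ge2$, nonexpansive self-maps of $\mathcal H$ with $F:=\bigcap_i\operatorname{Fix}(T_i)\ne\varnothing$. Let $A$ be a bounded, selfadjoint, strongly positive operator, and let $b\in\mathcal H$. The functional

$$\Theta(u):=\tfrac12\langle Au,u\rangle-\langle b,u\rangle \tag{1}$$

has a unique minimizer $u^*$ over $F$, characterized among the points of $F$ by

$$\langle b-Au^*,u-u^*\rangle\le0\quad\forall u\in F. \tag{2}$$

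An *order* is a sequence $\omega=\{\omega_k\}_{k\ge0}$ in $\{1,\dots,N\}$. Given an order and step sizes $\lambda_k\in[0,1]$, the *unaveraged scheme* is

$$u_{k+1}=\lambda_kb+(I-\lambda_kA)T_{\omega_k}u_k. \tag{3}$$

Extending work of Halpern [6] and Bauschke [4], Yamada et al. [18] proved that (3), with the cyclic order and suitable step sizes, converges to $u^*$ provided that

$$F=\operatorname{Fix}(T_N\cdots T_1)=\operatorname{Fix}(T_1T_N\cdots T_2)=\dots=\operatorname{Fix}(T_{N-1}\cdots T_1T_N). \tag{4}$$

Suzuki [17] showed that the first equality implies the others. It is still a real restriction: it fails for the two rotations of the plane through $\pm\pi/2$.

Rhoades [15] avoided (4) by using the $W$-mappings of Atsushiba and Takahashi [2]. His scheme is

$$\begin{gathered}U_{k0}=I,\qquad U_{ki}=\alpha_{ki}T_iU_{k,i-1}+(1-\alpha_{ki})I,\qquad W_k=U_{kN},\\ u_{k+1}=\lambda_kb+(I-\lambda_kA)W_ku_k,\end{gathered} \tag{5}$$

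with weights $\alpha_{ki}\in(0,1]$. The gain comes from the averaging, since $W_k=T_N\cdots T_1$ when all the weights equal $1$. We ask how well one can do with neither (4) nor averaging, if the order in (3) is free.

To compare rates, we need a class of problems. Fix $N\ge 2$ and $\gamma\in(0,1]$. Let $\mathcal P$ consist of all problems $(\mathcal H,T_1,\dots,T_N,A,b,u_0)$, of any dimension, such that

(i) $\gamma I\le A\le I$, $\|u_0-u^*\|\le1$, and $\|b-Au^*\|\le1$;

(ii) $\langle b-Au^*,u-u^*\rangle\le\max_i\|u-T_iu\|$ for all $u\in\mathcal H$.

Condition (ii) is an exact penalty form of (2). Apart from the constant, which we have set equal to $1$, it follows from a linear error bound $\operatorname{dist}(u,F)\le\kappa\max_i\|u-T_iu\|$. Some such condition is needed for a uniform rate, as the example $\mathcal H=\mathbb R$, $T_i=(1-\epsilon)I$, $A=I$, $b=u_0=1$ shows.

For $1\le q\le3$, let $\mathcal P_q$ consist of the problems in $\mathcal P$ for which the following Fréchet derivatives exist and satisfy, for all $i,u,v$,

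(iii) $\|T_i'(u)-T_i'(v)\|\le\|u-v\|^{q-1}$ if $q\le2$, and $\|T_i''(u)-T_i''(v)\|\le\|u-v\|^{q-2}$ if $q>2$.

A problem in $\mathcal P$ with linear maps belongs to every $\mathcal P_q$. Put $r_n:=n^{-(q-1)/(q+1)}$. All our upper bounds use the step sizes

$$\lambda_k=\frac1{\gamma k+1}. \tag{6}$$

Our main result, Theorems 1 and 4, is that $r_n$ is the optimal worst-case rate of (3) on $\mathcal P_q$ when random orders are allowed. The optimal rate of (5) is $n^{-1/2}$, with or without smoothness (Proposition 2). Thus, on this scale, reordering can replace averaging at no cost in the rate exactly when $q=3$. Theorems 5 and 6 concern a fixed order that has to serve for all problems.

For a single map, the optimal rate of the residual $\|u-Tu\|$ is $1/n$ [13, 14], and access to derivatives does not improve it [10]. For families, Barros et al. [3] bound $\|u_n-u^*\|$ for Halpern's iteration in finite dimensions, and obtain $n^{-1/2}$ under a linear error bound. They assume a sufficient decrease inequality of the kind that averaging provides, and the upper bound in Proposition 2 rests on the same mechanism. Iiduka [8] studies randomly chosen maps which are firmly nonexpansive, and hence already averaged. For linear isometries, the use of a random order goes back to the random ergodic theorem (see [11]). To our knowledge, no earlier work determines the rate of (3) for nonlinear maps that are not averaged.

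We begin with the lower bound. The problem in it does not depend on the order or the step sizes, so these may be chosen randomly or adaptively.

**Theorem 1.** *Let $1\le q\le3$ and $n\ge1$. There is a problem in $\mathcal P_q$, with $A=I$, such that for every order and all $\lambda_k\in[0,1]$, the iterates of (3) satisfy*

$$\|u-u^*\|\ge\frac{r_n}{32}\quad\text{for every }u\in\operatorname{conv}\{u_0,\dots,u_n\}.$$

*Proof.* Put

$$s=n^{-2/(q+1)},\qquad\delta=\frac{s^{q-1}}{16},\qquad\text{so that}\qquad\sqrt\delta=\frac{r_n}4,\qquad n\delta s=\frac{\sqrt\delta}4. \tag{7}$$

Let $\mathcal H=\mathbb R\oplus\ell^2$, with points $u=(\xi,\zeta)$, and let $\phi(\zeta)=\sqrt{s^2+\|\zeta\|^2}-s$. Define

$$T_\pm(\xi,\zeta)=\Big((1-\delta)\xi+\delta\phi(\zeta),\ \big(\pm\sqrt\delta\,\xi,\sqrt{1-\delta}\,\zeta_1,\sqrt{1-\delta}\,\zeta_2,\dots\big)\Big). \tag{8}$$

Take $T_1=T_-$, $T_2=\dots=T_N=T_+$, $A=I$, and $u_0=b=(\sqrt\delta,0)$.

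Since $\phi$ is $1$-Lipschitz, convexity of the square gives

$$\begin{aligned}\|T_\pm u-T_\pm u'\|^2&\le(1-\delta)|\xi-\xi'|^2+\delta\|\zeta-\zeta'\|^2+\delta|\xi-\xi'|^2+(1-\delta)\|\zeta-\zeta'\|^2\\&=\|u-u'\|^2.\end{aligned}$$

A common fixed point has $\xi=0$, and then $\zeta_1=\zeta_2=\dots=0$. Thus $F=\{0\}$, $u^*=0$, and (i) holds. Condition (ii) holds because

$$\langle b,u\rangle=\sqrt\delta\,\xi\le\tfrac12\|T_+u-T_-u\|\le\max_i\|u-T_iu\|.$$

The first three derivatives of $\sqrt{1+\|\zeta\|^2}$ have norms at most $1$, $1$, and $6$. Hence its first two derivatives are Hölder continuous, with constant $6$, for every exponent in $[0,1]$. By scaling, the Hölder constant in (iii) is at most $6\delta s^{1-q}<1$. The problem therefore belongs to $\mathcal P_q$.

Let $f(u)=\xi+\|\zeta\|$. From $\phi(\zeta)\ge\|\zeta\|-s$ and

$$\sqrt{\delta\xi^2+(1-\delta)\|\zeta\|^2}\ge\delta\xi+(1-\delta)\|\zeta\|,$$

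we obtain

$$f(T_\pm u)\ge f(u)-\delta s. \tag{9}$$

Also, $f(\lambda b+(1-\lambda)u)=\lambda\sqrt\delta+(1-\lambda)f(u)$ for $\lambda\in[0,1]$. By induction and (7),

$$f(u_k)\ge\sqrt\delta-k\delta s\ge\tfrac34\sqrt\delta\qquad(0\le k\le n).$$

Write $\xi_k$ for the first coordinate of $u_k$. The first coordinate of $T_\pm u_k$ is at least $(1-2\delta)\xi_k+\delta f(u_k)-\delta s$, and that of $b$ is $\sqrt\delta$. A second induction gives

$$\xi_k\ge\tfrac38\sqrt\delta-k\delta s\ge\tfrac18\sqrt\delta=\frac{r_n}{32}\qquad(0\le k\le n). \tag{10}$$

This inequality passes to convex combinations. □

We now fix notation for the upper bounds. The letter $C$ denotes constants depending only on $N$, $\gamma$, and $q$. For a problem in $\mathcal P$, put

$$x_k=u_k-u^*,\qquad g=b-Au^*,\qquad S_ix=T_i(u^*+x)-u^*.$$

Let $y_k=S_{\omega_k}x_k$ for scheme (3), and $y_k=W_ku_k-u^*$ for scheme (5). In both cases $d_k:=\|x_k\|^2-\|y_k\|^2\ge0$ and

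$$x_{k+1}=\lambda_kg+(I-\lambda_kA)y_k. \tag{11}$$

Assume (6), and put $t_k=\gamma k+1-\gamma$. Then $\gamma k\le t_k\le k$ for $k\ge1$, $\lambda_k=1/t_{k+1}$, and $\|I-\lambda_kA\|\le1-\gamma\lambda_k=t_k/t_{k+1}$. It follows that $\|x_k\|\le1/\gamma$ for all $k$. The inequality $\|a+e\|^2\le\|a\|^2+2\langle e,a+e\rangle$, applied to (11), gives

$$t_{k+1}^2\|x_{k+1}\|^2\le t_k^2\big(\|x_k\|^2-d_k\big)+2t_{k+1}\langle g,x_{k+1}\rangle.$$

Summing, and shifting the index in the last term, we have, for $1\le n\le m\le2n$,

$$t_m^2\|x_m\|^2+\sum_{k=n}^{m-1}t_k^2d_k\le t_n^2\|x_n\|^2+2\sum_{k=n}^{m-1}t_k\langle g,x_k\rangle+Cn. \tag{12}$$

Finally, let

$$\beta_n=\max_{1\le k\le n}t_k\big(\mathbb E\|x_k\|^2\big)^{1/2}\le n/\gamma, \tag{13}$$

where the expectation is omitted if nothing is random.

**Proposition 2.** *With $\alpha_{ki}=1/2$ and the step sizes (6), scheme (5) satisfies $\|u_n-u^*\|\le Cn^{-1/2}$ on $\mathcal P$. For each $n\ge1$, there is a problem in $\mathcal P$ with linear maps on which both (3) and (5) satisfy $\|u_n-u^*\|\ge\frac14(15/16)^Nn^{-1/2}$, for all orders, weights, and step sizes in $[0,1]$.*

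*Proof.* Fix $k$, and put $z_0=x_k$ and $z_i=\frac12(x_k+S_iz_{i-1})$, so that $z_N=y_k$. By the parallelogram law,

$$\|x_k\|^2-\|z_i\|^2\ge\tfrac12\big(\|x_k\|^2-\|z_{i-1}\|^2\big)+\|x_k-z_i\|^2.$$

Hence $\|x_k-z_i\|^2\le2^Nd_k$ for each $i$, and

$$\|x_k-S_ix_k\|\le2\|x_k-z_i\|+\|x_k-z_{i-1}\|\le C\sqrt{d_k}.$$

By (ii), $2t_k\langle g,x_k\rangle\le t_k^2d_k+C$. Thus (12) gives $\beta_{2n}^2\le\beta_n^2+Cn$. Summation over powers of $2$ yields $\beta_n^2\le Cn$, which is the upper bound.

For the lower bound, use the problem of Theorem 1 with $\phi$ replaced by $0$ and with $\delta=1/(16n)$. The verification that it belongs to $\mathcal P$ is unchanged. Each $T_i$ and each $W_k$ multiplies the first coordinate by a number in $[(1-\delta)^N,1]$. Hence $\xi_n\ge(1-\delta)^{Nn}\sqrt\delta\ge(15/16)^N\sqrt\delta$. □

Without averaging, $d_k$ no longer controls the residuals $\|x_k-S_ix_k\|$. The next lemma shows that it does control the nonlinear part of the map applied, especially in directions that the linear part nearly fixes.

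**Lemma 3.** *Let $1\le q\le3$. Let $S$ be a nonexpansive map satisfying (iii), with $S0=0$ and $L=S'(0)$. Suppose that $\|x\|,\|v\|\le\rho$ and $0<\tau\le1$. Put $y=Sx$, $d=\|x\|^2-\|y\|^2$, and*

$$\Delta=\frac d\tau+\langle v,v-Lv\rangle+\tau^{q-1}\rho^{q+1}.$$

*Then*

$$\|y-Lx\|^2\le8\Delta,\qquad\langle v,y-Lx\rangle\le60\Delta. \tag{14}$$

*Proof.* The three terms of $\Delta$ are nonnegative. If $\tau\rho\ge1$, then $\Delta\ge\rho^2$ and (14) is immediate. Assume that $\tau\rho<1$.

Let $B$ be the symmetric bilinear map $S''(0)$ if $q>2$, and let $B=0$ otherwise. By (iii),

$$\begin{gathered}\|S'(z)w-Lw-B(z,w)\|\le\|z\|^{q-1}\|w\|,\\ \|Sz-Lz-\tfrac12B(z,z)\|\le\|z\|^q.\end{gathered} \tag{15}$$

The quadratic form $G(w)=\|w\|^2-\|Lw\|^2$ is nonnegative, and

$$G(v)+\|v-Lv\|^2=2\langle v,v-Lv\rangle\le2\Delta. \tag{16}$$

For $0\le\theta\le1$, we have $\|S(\theta x)\|\le\theta\|x\|$ and $\|y-S(\theta x)\|\le(1-\theta)\|x\|$. Therefore,

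$$\theta\|x\|^2-d\le\langle y,S(\theta x)\rangle\le\theta\|x\|^2.$$

The quadratic terms cancel in $4S(\tau x/2)-S(\tau x)$, so by (15) this vector is within $3(\tau\rho)^q$ of $\tau Lx$. Taking the inner product with $y$ gives

$$\|x\|^2-\langle y,Lx\rangle\le4d/\tau+3\tau^{q-1}\rho^{q+1}\le4\Delta.$$

Hence

$$G(x)+\|y-Lx\|^2=\|x\|^2+\|y\|^2-2\langle y,Lx\rangle\le8\Delta. \tag{17}$$

This proves the first part of (14). By (16) and (17), we also have $G(x+v)\le20\Delta$.

We next show that nonexpansiveness makes $B$ small in the directions that matter. Let $z\in\{x,v\}$ and $w\in\{x,v,x+v\}$. Since $\|S'(\pm\tau z)\|\le1$, (15) gives

$$\|Lw\pm\tau B(z,w)\|\le\big(1+(\tau\rho)^{q-1}\big)\|w\|.$$

Squaring, we obtain

$$2\tau|\langle Lw,B(z,w)\rangle|+\tau^2\|B(z,w)\|^2\le G(w)+12\tau^{q-1}\rho^{q+1}\le32\Delta. \tag{18}$$

By the symmetry of $B$,

$$\begin{aligned}\langle Lx,B(v,v)\rangle={}&\langle L(x+v),B(v,x+v)\rangle-\langle Lx,B(v,x)\rangle\\&-\langle Lv,B(x,v)\rangle-\langle Lv,B(v,v)\rangle.\end{aligned}$$

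Each term on the right is covered by (18), so $\tau|\langle Lx,B(v,v)\rangle|\le64\Delta$. By (17) and (18), both $\tau|\langle y-Lx,B(v,v)\rangle|$ and $\tau|\langle Lv,B(v,v)\rangle|$ are at most $16\Delta$. Thus

$$\tau|\langle y+\tau Lv,B(v,v)\rangle|\le96\Delta. \tag{19}$$

Now take $z=-\tau v$. Using (15) and (19),

$$\begin{aligned}\|y-Lz\|^2&\le\|y-Sz\|^2+2\langle y-Lz,Sz-Lz\rangle\\&\le\|x-z\|^2+96\tau\Delta+4\rho(\tau\rho)^q\le\|x-z\|^2+100\tau\Delta.\end{aligned}$$

Expanding the squares and dividing by $2\tau$,

$$\langle y,Lv\rangle-\langle x,v\rangle\le\frac d{2\tau}+\frac\tau2G(v)+50\Delta\le52\Delta. \tag{20}$$

Finally,

$$\langle v,y-Lx\rangle=\big[\langle y,Lv\rangle-\langle x,v\rangle\big]+\langle v-Lv,y-Lx\rangle+\big[\langle v,x\rangle-\langle Lv,Lx\rangle\big].$$

The last bracket is at most $\sqrt{G(v)G(x)}$. By (16) and (17), each of the last two terms is at most $4\Delta$. Together with (20), this proves (14). □

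For a problem in $\mathcal P_q$, put

$$L_i=S_i'(0),\qquad M=\frac1N\sum_iL_i,\qquad\mathcal E(z)=\langle z,z-Mz\rangle.$$

Substitute $u=u^*\pm\theta z$ in (ii), divide by $\theta$, and let $\theta\downarrow0$. Since $\|z-L_iz\|^2\le2\langle z,z-L_iz\rangle$, we get

$$|\langle g,z\rangle|\le\max_i\|z-L_iz\|\le\sqrt{2N\mathcal E(z)}. \tag{21}$$

We use a resolvent as in the martingale approximation of Kipnis and Varadhan [12]. Given $r>0$, there is a unique $h$ with

$$r^2h+(I-M^*)h=g, \tag{22}$$

because $\|M\|\le1$. Then $r^2\|h\|^2+\mathcal E(h)=\langle g,h\rangle\le\sqrt{2N\mathcal E(h)}$, and therefore

$$\mathcal E(h)\le2N,\qquad\langle g,h\rangle\le2N,\qquad\|h\|\le\frac{\sqrt{2N}}r,\qquad\langle h,h-L_ih\rangle\le2N^2. \tag{23}$$

**Theorem 4.** *Let $1\le q\le3$, let the $\omega_k$ be independent and uniformly distributed on $\{1,\dots,N\}$, and use the step sizes (6). Then, for every problem in $\mathcal P_q$ and every $n\ge1$, scheme (3) satisfies*

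$$\big(\mathbb E\|u_n-u^*\|^2\big)^{1/2}\le Cr_n.$$

*Proof.* Fix $n$, put $r=(120/\gamma)^{1/2}r_n$, and define $h$ by (22). We have $n^{1-q}\le r^{q+1}$, and, since $q\le3$, also $\gamma nr^2\ge120$. For $n\le k<2n$, put $\rho_k=r+\|x_k\|$ and write

$$\begin{aligned}\langle g,x_k\rangle={}&r^2\langle h,x_k\rangle+\langle h,x_{k+1}-y_k\rangle+\langle h,y_k-L_{\omega_k}x_k\rangle\\&+\langle h,(L_{\omega_k}-M)x_k\rangle+\langle h,x_k-x_{k+1}\rangle.\end{aligned} \tag{24}$$

By (23), the first term is at most $Cr\rho_k$. By (11) and (23), the second is

$$\lambda_k\langle h,g-Ay_k\rangle\le\frac{C\rho_k}{nr}\le Cr\rho_k.$$

For the third, apply Lemma 3 to $S_{\omega_k}$ with

$$x=x_k,\qquad v=r\rho_kh,\qquad\rho=\sqrt{2N}\rho_k,\qquad\tau=\frac{120}{t_kr\rho_k}\le\frac{120}{\gamma nr^2}\le1.$$

After division by $r\rho_k$, this gives

$$\begin{aligned}\langle h,y_k-L_{\omega_k}x_k\rangle&\le\tfrac12t_kd_k+Cr\rho_k+Cn^{1-q}r^{-q}\rho_k\\&\le\tfrac12t_kd_k+Cr\rho_k.\end{aligned} \tag{25}$$

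The fourth term of (24) has mean zero, since $\omega_k$ is independent of $x_k$. For the fifth, summation by parts gives, for $n<m\le2n$,

$$\sum_{k=n}^{m-1}t_k\langle h,x_k-x_{k+1}\rangle=t_n\langle h,x_n\rangle-t_{m-1}\langle h,x_m\rangle+\gamma\sum_{k=n+1}^{m-1}\langle h,x_k\rangle.$$

The mean of this expression is at most $C\|h\|\beta_{2n}\le Cnr\beta_{2n}$.

Substitute (24) into (12) and take expectations. The terms containing $d_k$ cancel, by (25). Since $\mathbb E\sum_{k=n}^{m-1}t_kr\rho_k\le2n^2r^2+nr\beta_{2n}$ and $n\le n^2r^2$, we obtain

$$\beta_{2n}^2\le\beta_n^2+Cnr\beta_{2n}+Cn^2r^2.$$

Hence $\beta_{2n}\le\beta_n+Cnr\le\beta_n+Cn^{2/(q+1)}$. Summation over powers of $2$ yields $\beta_n\le Cnr_n$, and the theorem follows from $t_n\ge\gamma n$. □

In Theorem 4, the problem is fixed before the order is drawn. One might hope to obtain a deterministic substitute for (5) by drawing an order once and using it for all problems. The next theorem shows that the rate then becomes logarithmic, even for linear maps.

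**Theorem 5.** *Let $1<q\le3$. For almost every order $\omega$, with respect to the uniform product measure, the following hold for all sufficiently large $n$.*

(a) *There is a finite-dimensional problem in $\mathcal P$, with linear maps and $A=I$, on which (3) satisfies, for all $\lambda_k\in[0,1]$,*

$$\|u_n-u^*\|\ge\frac1{N\sqrt{2\lceil4\log_Nn\rceil}}.$$

(b) *With the step sizes (6), scheme (3) satisfies $\|u_n-u^*\|\le C(\log n)^{-1/2}$ on every problem in $\mathcal P_q$.*

*Proof.* (a) By Fubini's theorem, we may extend $\omega$ randomly to negative indices. Let $m=\lceil4\log_Nn\rceil$. Two given distinct positions begin the same word of length $m$ with probability $N^{-m}\le n^{-4}$, even if the two occurrences overlap. By the Borel–Cantelli lemma, almost surely, for all large $n$, no word of length $m$ begins at two different positions in $[-m,n]$.

Let $\mathcal H$ have an orthonormal basis consisting of two vectors $e^+(V)$ and $e^-(V)$ for each word $V$ of length $1,\dots,m$. For $0\le k\le n$, put

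$$w_k=\sum_{j=1}^m\big[e^+(\omega_k\cdots\omega_{k+j-1})+e^-(\omega_{k-j}\cdots\omega_{k-1})\big]. \tag{26}$$

Then $\|w_k\|^2=2m$. For $k\ne k'$, the inner product $\langle w_k,w_{k'}\rangle$ is the sum of two lengths: that of the agreement of $\omega$ read forward from $k$ and $k'$, and that of the agreement read backward from $k-1$ and $k'-1$. No truncation occurs, since both lengths are less than $m$.

If $\omega_k=\omega_{k'}$, then advancing both indices decreases the first length by $1$ and increases the second by $1$. Thus

$$\langle w_{k+1},w_{k'+1}\rangle=\langle w_k,w_{k'}\rangle\quad\text{whenever }0\le k,k'<n\text{ and }\omega_k=\omega_{k'}.$$

Consequently, $w_k\mapsto w_{k+1}$ defines a linear isometry on $\operatorname{span}\{w_k:k<n,\ \omega_k=i\}$. Let $T_i$ be its extension by zero on the orthogonal complement. Then $\|T_i\|\le1$, and $T_{\omega_k}^*w_{k+1}=w_k$ for $k<n$.

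Take $A=I$ and $u_0=b=N^{-1}\sum_{j=1}^Ne^-(j)$. For $i\ne j$, the range of $T_i$ is orthogonal to $e^-(j)$, so $\langle e^-(j),u\rangle\le\|u-T_iu\|$. Hence $\langle b,u\rangle\le\max_i\|u-T_iu\|$. By (2), $u^*=0$, and the problem belongs to $\mathcal P$.

Now $\langle b,w_k\rangle=1/N$ for $0\le k\le n$, and so

$$\langle u_{k+1},w_{k+1}\rangle=\lambda_k/N+(1-\lambda_k)\langle u_k,w_k\rangle\qquad(k<n).$$

Therefore $\langle u_n,w_n\rangle=1/N$, which proves (a).

(b) We first prove an estimate valid for every order. For a word $V=i_0\cdots i_{l-1}$, put $P_0=I$, $P_j=L_{i_{j-1}}\cdots L_{i_0}$, and

$$L_V=P_l,\qquad s_V=\sum_{j=0}^{l-1}P_j^*g. \tag{27}$$

Let $\sigma=(q-1)/(4q)$ and $\epsilon_k=\|x_{k+1}-L_{\omega_k}x_k\|$. By (12), $\sum_{k=n}^{2n-1}d_k\le C$. By (11), $\|x_{k+1}-y_k\|\le C/n$ for $k\ge n$. The first inequality of (14), with $v=0$, $\rho=1/\gamma$, and $\tau=n^{-1/q}$, now gives $\sum_{k=n}^{2n-1}\epsilon_k^2\le Cn^{1/q}$. Hence

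$$\sum_{k=n}^{2n-1}\epsilon_k\le Cn^{1-2\sigma}. \tag{28}$$

Let $n$ and $l\le n^\sigma$ be powers of $2$, and cut $\omega_n\cdots\omega_{2n-1}$ into $n/l$ blocks of length $l$. Suppose that a block $V$ occupies an interval $J$ beginning at $p$. Then $\|x_{p+j}-P_jx_p\|\le\sum_{k\in J}\epsilon_k$ for $j<l$, and so

$$\sum_{k\in J}t_k\langle g,x_k\rangle\le t_p\langle s_V,x_p\rangle+2nl\sum_{k\in J}\epsilon_k+Cl^2.$$

An incomplete block contributes at most $Cnl$ to (12). Summing over the blocks and using (28),

$$\beta_{2n}^2\le\beta_n^2+2\beta_{2n}\sum_V\|s_V\|+Cn^{2-\sigma},$$

where $V$ runs over the $n/l$ blocks. It follows that

$$\beta_{2n}\le\beta_n+2\sum_V\|s_V\|+Cn^{1-\sigma/2}. \tag{29}$$

Next let $V$ be a uniformly random word of length $l$, and define $h$ by (22) with $r=l^{-1/2}$. Then

$$s_V=r^2\sum_{j<l}P_j^*h+(h-P_l^*h)+\sum_{j<l}P_j^*(L_{i_j}-M)^*h.$$

The terms of the last sum are martingale differences. Each has mean square at most $\|h\|^2-\|M^*h\|^2\le2\mathcal E(h)\le4N$. Thus

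$$\mathbb E\|s_V\|\le3\|h\|+\sqrt{4Nl}\le C\sqrt l. \tag{30}$$

For each large power $n$ of $2$, let $l$ be the largest power of $2$ with $N^l\le n^{1/4}$. Then $\frac18\log_Nn\le l\le n^\sigma$. By Chebyshev's inequality, the probability that some word occurs among the $n/l$ blocks more than twice as often as expected is at most $lN^{2l}/n\le ln^{-1/2}$. These probabilities are summable over powers of $2$, and the events do not depend on the problem.

Almost surely, therefore, (29) and (30) give

$$\beta_{2n}\le\beta_n+Cn(\log n)^{-1/2}$$

for all large powers $n$ of $2$ and all problems in $\mathcal P_q$. Summing, and using (13) for the initial term, we obtain (b). □

A carefully chosen order does much better than a typical one. The words used below are those of the pseudorandom generator of Impagliazzo, Nisan, and Wigderson [9], and inequality (34) comes from the derandomized squaring of Rozenman and Vadhan [16]. Hoza, Pyne, and Vadhan [7] found a similar advantage of this generator over a random one, for permutation branching programs of unbounded width.

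We need the following fact, which follows from [1, Chapter 21] by taking powers of graphs. Put $\eta=1/100$. There is an integer $D$ such that every finite set carries an explicit $D$-regular multigraph, with loops allowed, whose normalized adjacency matrix has norm at most $\eta$ on the functions of mean zero.

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. For each $1<q\le3$, there is an explicit order, depending only on $N$ and $q$, for which (3), with the step sizes (6), satisfies*

$$\|u_n-u^*\|\le Cn^{-c(q-1)}$$

*for every problem in $\mathcal P_q$ and every $n\ge1$.*

*Proof.* Let $\mathcal W_0$ be the list of the $N$ one-letter words. Given $\mathcal W_j$, place a graph as above on its entries. Let $\mathcal W_{j+1}$ list the concatenations $VV'$, one for each directed edge $(V,V')$. Thus $\mathcal W_j$ has $Nd_0^{\,j}$ entries, where $d_0=D$, counted with multiplicity, and each has length $2^j$.

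Write $\mathbb E$ for the average over directed edges, and use a bar for the average over $\mathcal W_j$. Expanding in an orthonormal basis and using the Cauchy–Schwarz inequality, we have, for $\mathcal H$-valued functions $\varphi,\psi$ on $\mathcal W_j$,

$$\big|\mathbb E\langle\varphi_V,\psi_{V'}\rangle-\langle\bar\varphi,\bar\psi\rangle\big|\le\eta\big(\mathbb E\|\varphi_V-\bar\varphi\|^2\big)^{1/2}\big(\mathbb E\|\psi_V-\bar\psi\|^2\big)^{1/2}. \tag{31}$$

We will show that the average of $\|s_V\|$ over $\mathcal W_j$ is at most $C2^{2j/3}$.

By (21) and the Hahn–Banach theorem, $g=\sum_i(I-L_i^*)p_i$ for some vectors with $\sum_i\|p_i\|\le1$. Put $p=\sum_ip_i$ and $a_V=s_V-p+L_V^*p$. Then

$$\|a_V-s_V\|\le2,\qquad a_{VV'}=a_V+L_V^*a_{V'}. \tag{32}$$

Let $M_j$, $\bar a_j$, and $Q_j^2$ be the averages over $\mathcal W_j$ of $L_V$, $a_V$, and $\|a_V\|^2$, respectively. Put $G_j(z)=\|z\|^2-\|M_jz\|^2$, and note that $\mathbb E\|L_Vz-M_jz\|^2\le G_j(z)$. Let $K_j$ be the least constant such that

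$$|\langle\bar a_j,z\rangle|\le K_j\sqrt{G_j(z)}\quad\forall z\in\mathcal H. \tag{33}$$

In particular, $\|\bar a_j\|\le K_j$. We have $Q_0\le3$. Since $\bar a_0=\sum_i(M-L_i)^*p_i$, we also have $K_0\le\sqrt N$.

By (31) and the Cauchy–Schwarz inequality,

$$\big|\mathbb E\langle\varphi_V,\psi_{V'}\rangle-(1-\eta)\langle\bar\varphi,\bar\psi\rangle\big|\le\eta\big(\mathbb E\|\varphi_V\|^2\big)^{1/2}\big(\mathbb E\|\psi_V\|^2\big)^{1/2}.$$

Taking $\varphi_V=L_Vz$ and $\psi_V=L_V^*z'$ shows that $\|M_{j+1}-(1-\eta)M_j^2\|\le\eta$. By convexity, $\|M_{j+1}z\|^2\le(1-\eta)\|M_j^2z\|^2+\eta\|z\|^2$; that is,

$$G_{j+1}(z)\ge(1-\eta)\big[G_j(z)+G_j(M_jz)\big]. \tag{34}$$

From (31)–(33),

$$\begin{aligned}|\langle\bar a_{j+1},z\rangle|&=\big|\langle\bar a_j,z\rangle+\mathbb E\langle L_Vz,a_{V'}\rangle\big|\\&\le K_j\Big[\sqrt{G_j(z)}+\sqrt{G_j(M_jz)}\Big]+\eta Q_j\sqrt{G_j(z)},\\ Q_{j+1}^2&\le2Q_j^2+2\,\mathbb E\langle L_Va_V,a_{V'}\rangle\le(2+2\eta)Q_j^2+2Q_jK_j.\end{aligned}$$

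Using (34) and $\eta=1/100$, we conclude that

$$K_{j+1}\le\frac{\sqrt2K_j+\eta Q_j}{\sqrt{1-\eta}}\le1.43K_j+0.011Q_j,\qquad Q_{j+1}\le1.43Q_j+K_j.$$

Hence $Q_{j+1}+10K_{j+1}\le1.54(Q_j+10K_j)$. Since $1.54<2^{2/3}$, the asserted bound on the average of $\|s_V\|$ follows from (32).

We now define the order. Put $\omega_0=1$. For each power $n$ of $2$, let $j$ be the largest integer with $(2D)^j\le n^\sigma$, where $\sigma=(q-1)/(4q)$ as before. Put $l=2^j$, so that

$$\tfrac12n^{\sigma/\log_2(2D)}\le l\le n^\sigma.$$

Fill the positions $n,\dots,2n-1$ with the entries of $\mathcal W_j$, taken cyclically. For large $n$, we have $n/l\ge ND^j$, so each entry is used at most $2n/(lND^j)$ times. Therefore $\sum_V\|s_V\|\le Cnl^{-1/3}$ in (29).

Since $\sigma\ge(q-1)/12$, we obtain

$$\beta_{2n}\le\beta_n+Cn^{1-c(q-1)},\qquad c=\frac1{36\log_2(2D)}.$$

Summation over powers of $2$ completes the proof. □

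By Theorem 1, the exponent in Theorem 6 is optimal up to an absolute factor. We have not determined the best exponent for a fixed order. In particular, we do not know whether a fixed order can attain the rate $r_n$ of Theorem 4.

## References

[1] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*, Cambridge University Press, Cambridge, 2009.

[2] S. Atsushiba and W. Takahashi, *Strong convergence theorems for a finite family of nonexpansive mappings and applications*, Indian J. Math. **41** (1999), no. 3, 435–453.

[3] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, preprint, 2026, arXiv:2601.14451.

[4] H. H. Bauschke, *The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space*, J. Math. Anal. Appl. **202** (1996), no. 1, 150–159.

[5] H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev. **38** (1996), no. 3, 367–426.

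[6] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[7] W. M. Hoza, E. Pyne, and S. Vadhan, *Pseudorandom generators for unbounded-width permutation branching programs*, 12th Innovations in Theoretical Computer Science Conference, LIPIcs, vol. 185, 2021, article 7.

[8] H. Iiduka, *Two stochastic optimization algorithms for convex optimization with fixed point constraints*, Optim. Methods Softw. **34** (2019), 731–757.

[9] R. Impagliazzo, N. Nisan, and A. Wigderson, *Pseudorandomness for network algorithms*, Proceedings of the 26th ACM Symposium on Theory of Computing, 1994, pp. 356–364.

[10] U. Jang and E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, preprint, 2026, arXiv:2607.05947.

[11] S. Kakutani, *Random ergodic theorems and Markoff processes with a stable distribution*, Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, University of California Press, 1951, pp. 247–261.

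[12] C. Kipnis and S. R. S. Varadhan, *Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions*, Comm. Math. Phys. **104** (1986), 1–19.

[13] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[14] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proceedings of the 39th International Conference on Machine Learning, PMLR, vol. 162, 2022.

[15] B. E. Rhoades, *Quadratic optimization of fixed points for a family of nonexpansive mappings in Hilbert space*, Fixed Point Theory Appl. **2004** (2004), no. 2, 135–147.

[16] E. Rozenman and S. Vadhan, *Derandomized squaring of graphs*, Approximation, Randomization and Combinatorial Optimization, Lecture Notes in Computer Science, vol. 3624, Springer, Berlin, 2005, pp. 436–447.

[17] T. Suzuki, *Some notes on Bauschke's condition*, Nonlinear Anal. **67** (2007), 2224–2231.

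[18] I. Yamada, N. Ogura, Y. Yamashita, and K. Sakaniwa, *Quadratic optimization of fixed points of nonexpansive mappings in Hilbert space*, Numer. Funct. Anal. Optim. **19** (1998), no. 1-2, 165–190.
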